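# DEGREES OF MINIMALITY SURVIVE A SHIFT OF THE REFERENCE POINT EXACTLY WHEN THE UNIT BALL HAS A SUPREMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffaroni characterized six degrees of efficiency of a point by minimizing an oriented distance whose reference point is that point itself. We determine when the reference point can be moved. In a normed space ordered by a closed convex pointed cone, a nonzero shift preserves the characterizations for all admissible sets if and only if the unit ball has a least upper bound. Suppose that the space has finite dimension \(n\), the cone has nonempty interior, and this bound does not exist. We construct a compact set of superefficient points, of positive \((n-1)\)-dimensional measure, in which all reference points outside the set together find only countably many points. We also show that approximating every efficient frontier in the unit ball within \(\varepsilon\) then takes of the order of \(\varepsilon^{-n}\) reference points fixed in advance, against \(\varepsilon^{1-n}\) when the bound exists. For such a cone that is not simplicial, the bad case occurs for almost every Euclidean norm.

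**Key words.** vector optimization, scalarization, oriented distance, reference points, superefficiency, sharp minima, lower bounds

**AMS subject classifications.** 90C29, 90C31, 46B40, 52A20

## 1. Introduction.

A scalarization can serve to test a given point or to find points not yet known. For the second purpose its parameters must be chosen without knowing the solution, a requirement discussed by Wierzbicki [11]. When the ordering cone has interior points, the scalarization of Pascoletti and Serafini [8] and of Gerth and Weidner [4] meets it well. Each efficient point is a solution for a whole line of reference points, so a hyperplane of parameters suffices [3]. Equivalent reference points for achievement functions are studied in [6].

Zaffaroni [12] scalarizes with the oriented distance \(\Delta\) from the negative cone, a function due to Hiriart-Urruty [5]. For an admissible set \(S\) and a reference point \(p\), the scalar problem is
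\[
(P_p)\qquad \min_{y\in S}\ \Delta(y-p).
\]
Six degrees of efficiency of \(y_0\in S\) correspond to six degrees of minimality of \(y_0\) in \((P_{y_0})\). After Theorem 4.3 of [12] it is remarked that other values of the parameter give greater generality when the cone has nonempty interior. The sufficient conditions do hold for every \(p\). The necessary conditions, however, are all obtained with \(p=y_0\).

Our purpose is to decide whether this choice can be avoided. The answer depends on whether the unit ball has a supremum in the given order. If it has one, every efficient point is found, with its degree, from a ray of reference points. If it has none, some strictly efficient point is a strict solution for no reference point but itself. In finite dimensions, for a cone with nonempty interior, the failure can affect all but countably many points of a frontier of the largest possible dimension. This happens already in Euclidean \(\mathbb R^3\), for a cone expressing bounded trade-offs.

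The closest earlier results are on the positive side. The functional of [4] is known to be an oriented distance for a suitable norm [1]; its relation to order unit norms is treated in [10]. Our positive statement is a comparison with that functional. The supremum condition is a conical analogue of the classical notion of a tangential body [9]. We know of no earlier proof that the condition is necessary, or of the lower bounds below. Our main example is reminiscent of functions with few proximal subgradients [2]. Here, though, the touching sets are level sets of \(\Delta\), which may have corners, and the difficulty is to find one normal direction that avoids the corners of the positive and negative level sets at once.

Section 2 fixes the notation and recalls the results of [12]. Section 3 studies the supremum of the unit ball and gives examples. The characterization and the main construction are in Section 4. Section 5 counts reference points and examines how often the supremum exists.

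## 2. Degrees of Minimality.

Throughout, \(Y\ne\{0\}\) is a real normed space with closed unit ball \(B\), ordered by a closed convex pointed cone \(K\). The cone of continuous linear functionals that are nonnegative on \(K\) is \(K^+\). We write \(d_A\) for the distance from a set \(A\) and put
\[
\Delta=d_{-K}-d_{Y\setminus(-K)}.
\]
By [12, Proposition 3.2], \(\Delta\) is sublinear, 1-Lipschitzian and nondecreasing, and \(\{\Delta\le0\}=-K\). Moreover \(\Delta(y-k)<\Delta(y)\) for \(k\in\operatorname{int}K\).

**Definition 2.1.** Let \(y_0\in S\subseteq Y\) and \(F(y)=\Delta(y-p)-\Delta(y_0-p)\). For the problem \((P_p)\), the point \(y_0\) is

- a *solution* if \(F\ge0\) on \(S\);
- *strict* if \(F>0\) on \(S\setminus\{y_0\}\);
- *well-posed* if \(F(y)\ge\gamma(\|y-y_0\|)\) on \(S\) for a nondecreasing \(\gamma\) with \(\gamma(0)=0\) and \(\gamma>0\) elsewhere;
- *sharp* if \(F(y)\ge L\|y-y_0\|\) on \(S\) for some \(L>0\);
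- *locally sharp* if the last inequality holds on \(S\) near \(y_0\).

**Theorem 2.2** [12, Theorems 4.2–4.6 and Corollary 4.8]. For \(y_0\in S\), the two properties in each row are equivalent.

| \(y_0\) in \(S\) | \(y_0\) in \((P_{y_0})\) |
|---|---|
| weakly efficient (if \(\operatorname{int}K\ne\emptyset\)) | a solution |
| efficient | strict |
| strictly efficient | well-posed |
| locally superefficient | strict and locally sharp |
| tightly properly efficient (if \(K\) has a bounded base) | well-posed and locally sharp |
| superefficient | sharp |

The reader may take the right column as the definition of the left one.

To compare \((P_{y_0+u})\) with \((P_{y_0})\), define
\[
\Delta_u(v)=\Delta(v-u)-\Delta(-u),\qquad D_u=\{\Delta_u\le0\},\qquad G_u=\{\Delta_u<0\}.
\]
For \(p=y_0+u\) we have \(F(y)=\Delta_u(y-y_0)\). Thus \(y_0\) is a solution when \(S-y_0\) misses \(G_u\), and it is strict when \((S-y_0)\cap D_u=\{0\}\).

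Subadditivity gives \(\Delta_u\le\Delta\). Hence any degree of minimality in \((P_{y_0+u})\) implies the same degree in \((P_{y_0})\), and \(-K\subseteq D_u\). The function \(\Delta_u\) is convex, vanishes at the origin, and satisfies \(\Delta_{\lambda u}(\lambda v)=\lambda\Delta_u(v)\) for \(\lambda>0\). Therefore
\[
(2.1)\qquad D_{\lambda u}=\lambda D_u\subseteq D_u,\qquad G_{\lambda u}=\lambda G_u\subseteq G_u\qquad(0<\lambda\le1).
\]
If \(\operatorname{int}K\ne\emptyset\), then \(D_u-\operatorname{int}K\subseteq G_u\), so \(D_u=\operatorname{cl}G_u\).

## 3. Scalarization and the Supremum of the Unit Ball.

**Definition 3.1.** Let
\[
U=\{z\in Y: z\ge b\ \text{ for all } b\in B\}=\{z: z+B\subseteq K\}.
\]
We write \(e=\sup B\) if \(e\) is the least element of \(U\), that is, if \(U=e+K\).

The set \(U\) is nonempty exactly when \(\operatorname{int}K\ne\emptyset\). By the definition of \(\Delta\),
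\[
(3.1)\qquad A^+:=\{\Delta\le1\}=\operatorname{cl}(B-K),\qquad A^-:=\{\Delta\le-1\}=-U.
\]

**Proposition 3.2.** Suppose that \(e=\sup B\) exists. Put \(\kappa=\Delta(e)\) and \(\varphi(v)=\inf\{s\in\mathbb R: v\le se\}\). Then \(\kappa\ge1\), \(\Delta=\varphi\) on \(-K\), and \(\varphi\le\Delta\le\kappa\varphi\) outside \(-K\).

**Proof.** We have \(e\in K\setminus\{0\}\) and \(-\|v\|e\le v\le\|v\|e\). Since \(K\) is pointed and closed, \(\varphi\) is finite, and \(\varphi(v)\le s\) is equivalent to \(v\le se\). By (3.1), for every \(s\ge0\) both \(\{\Delta\le-s\}\) and \(\{\varphi\le-s\}\) equal \(-se-K\). So the two functions agree on \(-K\).

Let \(v\notin-K\). Then \(v\in\Delta(v)A^+\subseteq\Delta(v)e-K\), which gives \(\varphi(v)\le\Delta(v)\). Monotonicity and \(v\le\varphi(v)e\) give \(\Delta(v)\le\kappa\varphi(v)\). Finally \(\kappa\ge\varphi(e)=1\). \(\square\)

In finite dimensions the supremum can be computed by duality. Recall that \(\operatorname{int}K^+\) is then nonempty, and consists of the functionals \(f\) with \(f(k)\ge\alpha\|k\|\) on \(K\) for some \(\alpha>0\). By the bipolar theorem, \(z\in U\) if and only if \(g(z)\ge\|g\|\) for all \(g\in K^+\). When \(U\neq\emptyset\), put
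\[
h(f)=\inf_{z\in U}f(z)\qquad(f\in K^+).
\]
This function is finite, concave and positively homogeneous, and \(h(f)\ge\|f\|\). Let \(M\) be the set of pairs \((\sum f_i,\sum\|f_i\|)\), where \((f_i)\) is any finite family in \(K^+\).

**Lemma 3.3.** Let \(\dim Y<\infty\) and \(\operatorname{int}K\ne\emptyset\). Then \(M\) is closed. For \(f\in\operatorname{int}K^+\), the infimum \(h(f)\) is attained and \((f,h(f))\in M\).

**Proof.** Fix \(z_0\in U\). The set \(\{(g,\|g\|):g\in K^+,\ g(z_0)=1\}\) is compact. Its convex hull is compact, misses the origin and generates the cone \(M\). Hence \(M\) is closed.

It follows that \(\tilde h(f)=\max\{r:(f,r)\in M\}\) is well defined, concave and positively homogeneous on \(K^+\), with \(\|f\|\le\tilde h(f)\le h(f)\). At \(f\in\operatorname{int}K^+\) it has a supergradient \(z\in Y\). By homogeneity, \(f(z)=\tilde h(f)\) and \(g(z)\ge\tilde h(g)\ge\|g\|\) on \(K^+\). Thus \(z\in U\) and \(h(f)=f(z)=\tilde h(f)\). \(\square\)

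**Proposition 3.4.** Let \(\dim Y<\infty\) and \(\operatorname{int}K\ne\emptyset\). Then \(e=\sup B\) if and only if \(g(e)=\|g\|\) for every \(g\) on an extreme ray of \(K^+\).

**Proof.** The cone \(K^+\) is pointed, so each of its elements is a finite sum of extreme ones. If the equalities hold, then \(g(e)\ge\|g\|\) on \(K^+\), and so \(e\in U\). Also \(g(z-e)\ge0\) for \(z\in U\) and extreme \(g\), whence \(z\ge e\).

Conversely, let \(e=\sup B\). Then \(h(f)=f(e)\). By Lemma 3.3 and a passage to the limit, \((g,g(e))\in M\) for all \(g\in K^+\). An extreme \(g\) decomposes only into multiples of itself, so \(g(e)=\|g\|\). \(\square\)

**Examples.**

1. For \(\mathbb R^n\), \(\mathcal C(T)\) or \(L^\infty\), with the supremum norm and the usual order, \(e\) is the constant one and \(\kappa=1\).

2. For Euclidean \(\mathbb R^n\) and \(K=\mathbb R^n_+\), we have \(e=(1,\dots,1)\) and \(\kappa=\sqrt n\). For symmetric matrices with the Frobenius norm and the positive semidefinite cone, \(e\) is the identity.

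3. In \(L^q[0,1]\) with \(1\le q<\infty\) and the usual order, \(U\) is empty.

4. Suppose three criteria are compared under all weights that differ by a factor of at most two:
\[
K=\{y\in\mathbb R^3: w\cdot y\ge0\ \text{ for all } w\in[1,2]^3\}.
\]
The extreme rays of \(K^+\) are spanned by the permutations of \((1,1,2)\) and \((1,2,2)\). For the Euclidean norm, adding the equations of Proposition 3.4 within each group gives \(4\sum e_i=3\sqrt6\) and \(5\sum e_i=9\). These are incompatible, so \(B\) has no supremum.

## 4. Characterizations.

The first theorem lists all the shifts of the reference point that can be used in Theorem 2.2. They form a line, a ray or the single point \(0\).

**Theorem 4.1.** Define
\[
\Sigma=\begin{cases}\mathbb Re&\text{if } e=\sup B \text{ exists and }\kappa=1,\\ \mathbb R_+e&\text{if } e=\sup B\text{ exists and }\kappa>1,\\ \{0\}&\text{if } B\text{ has no supremum.}\end{cases}
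\]

a) If \(u\in\Sigma\setminus\{0\}\), then \(\Delta_u=\Delta\) on \(-K\), and
\[
(4.1)\qquad \kappa^{-1}\Delta(v)\le\Delta_u(v)\le\Delta(v)\qquad(v\notin-K).
\]
The factor \(\kappa^{-1}\) is best possible. For every \(S\) and \(y_0\in S\), each property in Definition 2.1 holds in \((P_{y_0+u})\) if and only if it holds in \((P_{y_0})\).

b) The origin is strictly efficient in the closed bounded set \(S_0=\{y:\Delta(y)\ge\|y\|^2\}\). If \(u\notin\Sigma\), it is not a strict solution of \((P_u)\) on \(S_0\). If also \(\operatorname{int}K\ne\emptyset\), it is not a solution.

**Proof.** (a) Let \(u=te\). Proposition 3.2 gives \(\Delta(-te)=-t\) when \(t\ge0\), and for all \(t\) when \(\kappa=1\). Hence
\[
\Delta(v)\ge\Delta_u(v)\ge\varphi(v-te)+t=\varphi(v),
\]
and the same proposition yields the stated relations between \(\Delta_u\) and \(\Delta\). These imply the assertion about Definition 2.1. If \(\kappa>1\), then \(t>0\), and \(v=te\) gives equality on the left of (4.1).

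(b) The first assertion follows from Theorem 2.2. We claim that
\[
(4.2)\qquad D_u=-K\ \Longrightarrow\ u\in\Sigma.
\]
Put \(\tau=\Delta(-u)\), so that \(D_u=u+\{\Delta\le\tau\}\). By homogeneity we may assume \(\tau\in\{0,-1,1\}\).

- If \(\tau=0\), then \(u-K=-K\), and pointedness gives \(u=0\).
- If \(\tau=-1\), then \(U=u+K\), so \(u=\sup B\).
- If \(\tau=1\), then \(\operatorname{cl}(B-K)=-u-K\). This set has the same upper bounds as \(B\). Hence \(\sup B=-u\) and \(\kappa=\tau=1\).

This proves (4.2). For \(u\notin\Sigma\) there is therefore \(v\in D_u\) with \(\Delta(v)>0\). For small \(\lambda>0\), the nonzero point \(\lambda v\) lies in \(S_0\cap D_u\). When \(\operatorname{int}K\ne\emptyset\) we can take \(v\in G_u\), and then \(\lambda v\in S_0\cap G_u\). \(\square\)

Recall that \(K\) is *normal* if \(0\le x\le y\) implies \(\|x\|\le N\|y\|\) for some constant \(N\). For such cones the failure reaches the highest degree of efficiency.

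**Theorem 4.2.** Let \(K\) be normal and let \(B\) have no supremum. For some \(L>0\), the superefficient point \(0\) of the closed cone \(S_L=\{y:\Delta(y)\ge L\|y\|\}\) is a strict solution of \((P_p)\) only for \(p=0\).

**Proof.** If \(v\le a\) and \(-v\le b\), then \(0\le v+b\le a+b\). With \(\nu=N+1\), it follows that
\[
(4.3)\qquad \|v\|\le\nu\,\bigl(d_{-K}(v)+d_{-K}(-v)\bigr).
\]
Let \(0<L\le1/(2\nu)\). If \(u\ne0\) and \(\Delta(-u)=0\), then \(u\in D_u\cap S_L\) by (4.3). By homogeneity it remains to show that
\[
W_L=\{u:\ |\Delta(-u)|=1,\ D_u\cap S_L=\{0\}\}
\]
is empty for some \(L\).

Let \(u,u'\in W_L\) with \(\Delta(-u)=\Delta(-u')\), and put \(v=u-u'\). Then \(v\in D_u\) and \(-v\in D_{u'}\). If \(v\ne0\), this gives \(d_{-K}(\pm v)<L\|v\|\), contrary to (4.3). So \(W_L\) has at most two elements.

The sets \(W_L\) decrease as \(L\) decreases to zero. If none were empty, they would have a common element \(u\), and then \(D_u=-K\). This contradicts (4.2). \(\square\)

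These examples concern a single point. Our main result shows that nearly a whole frontier can be lost.

**Theorem 4.3.** Let \(\dim Y=n<\infty\) and \(\operatorname{int}K\ne\emptyset\), and let \(B\) have no supremum. There are compact sets \(H\subseteq S\) with the following properties.

a) Every point of \(S\) is superefficient in \(S\).

b) \(H\) lies in a hyperplane and has positive \((n-1)\)-dimensional measure, while \(S\setminus H\) is countable.

c) A point \(y\in H\) is a solution of \((P_p)\) on \(S\) only for \(p=y\).

d) For each \(r>0\), only finitely many \(y\in S\) solve some \((P_p)\) with \(\|p-y\|\ge r\).

In particular, any closed set of reference points disjoint from \(S\) produces only finitely many solutions. We need three lemmas, all under the hypotheses of the theorem. Note that these hypotheses force \(n\ge2\).

We say that a functional \(f\) has a *sharp maximum* on \(A\) if there are \(a\in A\) and \(\beta>0\) with \(f(a-y)\ge\beta\|a-y\|\) for all \(y\in A\). In that case every functional close to \(f\) also attains its maximum over \(A\) at \(a\).

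**Lemma 4.4.** Some \(f\in\operatorname{int}K^+\) has a sharp maximum neither on \(A^+\) nor on \(A^-\).

**Proof.** For \(g\in K^+\), the suprema of \(g\) on \(A^+\) and \(A^-\) are \(\|g\|\) and \(-h(g)\). Let \(\Omega\) be the set of points of \(\operatorname{int}K^+\) near which \(h\) coincides with a linear function. It contains every \(f\in\operatorname{int}K^+\) with a sharp maximum on \(A^-\).

If \(\Omega=\operatorname{int}K^+\), connectedness gives \(e\in Y\) with \(h(g)=g(e)\) on \(\operatorname{int}K^+\). By density, \(\|g\|\le g(e)\le g(z)\) for all \(g\in K^+\) and \(z\in U\). This would mean \(e=\sup B\). We can therefore pick \(f_0\in\operatorname{int}K^+\setminus\Omega\).

By Lemma 3.3 there are \(f_1,\dots,f_q\in K^+\) and \(z\in U\) such that
\[
f_0=\sum_{i=1}^q f_i,\qquad h(f_0)=f_0(z)=\sum_{i=1}^q\|f_i\|.
\]
Hence \(f_i(z)=\|f_i\|\) for \(i=1,\dots,q\). For \(\lambda\in(0,\infty)^q\) put \(f_\lambda=\sum\lambda_if_i\). Then \(f_\lambda\in\operatorname{int}K^+\), because \(f_\lambda-(\min\lambda_i)f_0\in K^+\). Superadditivity of \(h\) and evaluation at \(z\) give \(h(f_\lambda)=\sum\lambda_i\|f_i\|\).

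We show that no \(f_\lambda\) lies in \(\Omega\). Suppose \(h(g)=g(w)\) for \(g\) near \(f_\lambda\). By concavity, \(h(g)\le g(w)\) on \(K^+\). In particular \(\|f_i\|\le f_i(w)\), and equality at \(f_\lambda\) forces \(\|f_i\|=f_i(w)\) for each \(i\). Choose \(\mu>0\) with \(\mu\lambda_i\le1\) for all \(i\). For small \(g\),
\[
h(f_0+g)\ \ge\ \mu\,h(f_\lambda+g/\mu)+\sum_i(1-\mu\lambda_i)\|f_i\|\ =\ (f_0+g)(w).
\]
The opposite inequality also holds, so \(f_0\in\Omega\), a contradiction. Thus no \(f_\lambda\) has a sharp maximum on \(A^-\).

Suppose that every \(f_\lambda\) has a sharp maximum on \(A^+\). Then \(\lambda\mapsto\|f_\lambda\|\) is locally linear, hence linear on \((0,\infty)^q\), and by continuity on \([0,\infty)^q\). This gives \(\|f_0\|=\sum\|f_i\|=h(f_0)\). Take \(b\in B\) with \(f_0(b)=\|f_0\|\). The concave function \(g\mapsto h(g)-g(b)\) is nonnegative on \(K^+\) and vanishes at the interior point \(f_0\), so it vanishes identically. Again \(f_0\in\Omega\), a contradiction. Hence some \(f_\lambda\) is as required. \(\square\)

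Fix such an \(f\) with \(\|f\|=1\), and put \(X=\ker f\). Choose \(\alpha\in(0,1]\) with \(f(k)\ge\alpha\|k\|\) on \(K\). For \(k\in K\),
\[
(1+\alpha)\|v+k\|\ge f(v+k)+\alpha(\|v\|-\|k\|)\ge f(v)+\alpha\|v\|.
\]
Consequently
\[
(4.4)\qquad f(v)\ge-\tfrac{\alpha}{2}\|v\|\quad\Longrightarrow\quad\Delta(v)\ge\tfrac\alpha4\|v\|.
\]

The functional \(f\) attains its maximum on \(A^\pm\) at some point \(a^\pm\); for \(A^-\) this is Lemma 3.3. Necessarily \(\Delta(a^\pm)=\pm1\). Put
\[
C^\pm=\{v:\ \|v\|<1,\ \Delta(a^\pm+v)<\pm1\}=G_{-a^\pm}\cap\operatorname{int}B.
\]
These sets are nonempty, open and convex, and \(f<0\) on them. By (2.1) they are stable under multiplication by numbers in \((0,1]\). Since \(A^\pm-a^\pm=\operatorname{cl}G_{-a^\pm}\), Lemma 4.4 gives
\[
(4.5)\qquad \inf_{v\in C^\pm}\frac{|f(v)|}{\|v\|}=0.
\]

**Lemma 4.5.** For every \(u\ne0\) there are \(x\in X\), \(t>0\) and \(C\in\{C^+,C^-\}\) with \(x+tC\subseteq G_u\).

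**Proof.** The functional \(f\) is negative on \(-\operatorname{int}K\subseteq G_u\). If it is positive somewhere on \(G_u\), this open convex set contains a ball centered in \(X\), which suffices.

Otherwise \(f\le0\) on \(D_u\). Put \(\tau=\Delta(-u)\). If \(\tau=0\), then \(u\in K\cap D_u\) and \(f(u)>0\), which is excluded. So \(t=|\tau|>0\). Taking the sign of \(\tau\), we have \(D_u=u+tA^\pm\). The maximum of \(f\) on this set is \(0\), and it is attained at \(x=u+ta^\pm\). Thus \(x\in X\) and \(x+tC^\pm\subseteq u+\{\Delta<\tau\}=G_u\). \(\square\)

Put \(m=n-1\). Fix an auxiliary Euclidean structure on \(X\), and let vol denote its \(m\)-dimensional measure.

**Lemma 4.6.** Let \(C\in\{C^+,C^-\}\) and \(\eta>0\). There are a point \(c\in C\) and a closed rectangular box \(Q\subseteq X\), with a vertex at \(0\), such that
\[
c+Q\subseteq C,\qquad |f(c)|^m\le\eta\operatorname{vol}Q.
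\]

**Proof.** Fix a ball \(v_0+\rho B\subseteq C\), and put \(\delta_0=|f(v_0)|\). Let \(v\in C\) have \(\delta=|f(v)|\le\delta_0\), and put \(c=(\delta/\delta_0)v_0\). Then \(f(c)=-\delta\), \(v-c\in X\) and \(c+(\rho\delta/\delta_0)B\subseteq C\). By convexity,
\[
c+[0,\tfrac12](v-c)+\frac{\rho\delta}{2\delta_0}B\subseteq C.
\]
So we may take a box \(Q\) with one edge \((v-c)/2\) and \(m-1\) further edges whose lengths are a fixed small multiple of \(\delta\). For some \(\beta>0\) independent of \(v\),
\[
\frac{\operatorname{vol}Q}{\delta^m}\ \ge\ \beta\,\frac{\|v-c\|}{\delta}\ \ge\ \beta\Bigl(\frac{\|v\|}{|f(v)|}-\frac1{\delta_0}\Bigr).
\]
By (4.5) the right side can be made arbitrarily large. The condition \(\delta\le\delta_0\) then holds automatically, since \(\|v\|<1\). \(\square\)

**Proof of Theorem 4.3.** We place a sequence of lattices just below \(X\). They will be dense enough to meet every set \(y+G_u\) with \(y\in X\) and \(u\neq0\), and sparse enough to dominate only a small part of \(X\).

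*Step 1: the lattices.* Fix \(\eta>0\). For \(j\ge1\) put \(t_j=j^{-2}\), and let \(C_j\) be \(C^+\) for even \(j\) and \(C^-\) for odd \(j\). Apply Lemma 4.6 to \(C_j\) and \(2^{-j}\eta\), obtaining \(c_j\) and \(Q_j\). Put \(\delta_j=|f(c_j)|\in(0,1)\). Let \(\Lambda_j\subseteq X\) be the lattice generated by the edges of \(Q_j\), and set
\[
Z_j=t_j(c_j+\Lambda_j).
\]
Then \(f=-t_j\delta_j\) on \(Z_j\). Every translate of \(Q_j\) in \(X\) meets \(\Lambda_j\), so
\[
(4.6)\qquad Z_j\cap(x+t_jC_j)\ne\emptyset\qquad\text{for all }x\in X.
\]

*Step 2: the set \(H\).* Put \(T=B\cap X\), \(R=2/\alpha\) and
\[
H=\{y\in T:\ d_{Z_j}(y)\ge Rt_j\delta_j\ \text{ for all } j\}.
\]
This set is compact. We estimate the measure removed from \(T\) at level \(j\).

Suppose \(s=t_j(c_j+\ell)\), with \(\ell\in\Lambda_j\), lies within \(Rt_j\delta_j\) of \(T\). Since \(c_j\in B\) and \(Q_j\subseteq2B\), the cell \(t_j(\ell+Q_j)\) lies in \((R+4)T\). The cells do not overlap, so there are at most
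\[
\frac{(R+4)^m\operatorname{vol}T}{t_j^m\operatorname{vol}Q_j}
\]
such points \(s\). Each removes a set of diameter at most \(2Rt_j\delta_j\), hence of measure at most \((2Rt_j\delta_j)^m\operatorname{vol}T\). The loss at level \(j\) is therefore at most a fixed multiple of \(\delta_j^m/\operatorname{vol}Q_j\le2^{-j}\eta\). For small \(\eta\) we get \(\operatorname{vol}H>0\).

*Step 3: superefficiency.* Let
\[
S'=H\cup\bigcup_{j\ge1}\{s\in Z_j:\ d_H(s)\le1/j\}.
\]
Each set in the last union is finite and disjoint from \(X\). Hence \(S'\) is compact, and \(S'\setminus H\) is a countable set of isolated points.

For \(y\in H\) and \(y'\in S'\), the definition of \(H\) gives \(f(y'-y)\ge-\frac\alpha2\|y'-y\|\). By (4.4), every point of \(H\) is superefficient in \(S'\).

*Step 4: other reference points.* Let \(y\in H\) and \(u\ne0\). Take \(x,t,C\) from Lemma 4.5, and take \(j\) with \(C_j=C\) and \(t_j\le t\). By (2.1),
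\[
(t_j/t)x+t_jC_j\subseteq G_u.
\]
By (4.6) there is \(s\in Z_j\) with \(s-y\) in the set on the left. Then \(\|s-y\|\le j^{-2}(\|x\|/t+1)\), which is at most \(1/j\) for large \(j\). So \(s\in S'\cap(y+G_u)\), and \(y\) does not solve \((P_{y+u})\) on \(S'\).

*Step 5: conclusion.* Let \(S\) be the set of efficient points of \(S'\). It contains \(H\) and arises by deleting isolated points. So it is compact, and (b) holds.

If \(s\in S\setminus H\), the function \(\Delta(y-s)/\|y-s\|\) is continuous and positive on the compact set \(S\setminus\{s\}\). Together with Step 3 this gives (a).

For every \(s\in S'\) there is \(s'\in S\) with \(s'\le s\): minimize \(f\) on \(S'\cap(s-K)\). Since \(\Delta\) is nondecreasing, \((P_p)\) has the same value on \(S\) and on \(S'\). Step 4 now gives (c).

Finally, suppose that distinct points \(y_1,y_2,\ldots\in S\) solve \((P_{y_i+u_i})\) with \(\|u_i\|\ge r\). By (2.1) we may assume \(\|u_i\|=r\). Along a subsequence, \(y_i\to y\in H\) and \(u_i\to u\ne0\). By continuity \(y\) solves \((P_{y+u})\), contrary to (c). This proves (d). \(\square\)

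**Remark 4.7.** Both sizes in Theorem 4.3 are extremal. Let \(z\in U\). If two efficient points of a set differ by \(x+sz\), then \(|s|\le\|x\|\), since otherwise they would be distinct and comparable. So an efficient frontier lies on a Lipschitz graph and has dimension at most \(n-1\).

In the other direction, every solution \(y\) of \((P_p)\) satisfies
\[
(4.7)\qquad\Delta(y-y_0)\le\Delta(y_0-p)+\|p-y_0\|\le2\|p-y_0\|\qquad(y_0\in S).
\]
Let \(S\) be compact and \(y_0\) efficient. The points \(p=y_0-tz\), \(t>0\), lie outside \(S\), and by (4.7) their solutions tend to \(y_0\) as \(t\to0\). So the solutions found from outside \(S\) approximate every efficient point, and cannot be finite in number when the frontier is infinite.

Even linear problems lose a degree of minimality.

**Corollary 4.8.** Under the hypotheses of Theorem 4.3 there is an \((n-1)\)-dimensional polytope, all of whose points are superefficient, in which a relative interior point \(y\) is locally sharp for \((P_p)\) only if \(p=y\).

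**Proof.** Take any polytope of full dimension in \(X\). Its points are superefficient by (4.4).

Let \(u\ne0\) and take \(x,t,C\) from Lemma 4.5. If \(x\ne0\), then \(x\) is a nonzero point of \(D_u\cap X\), because \(0\in\operatorname{cl}C\). If \(x=0\), then \(tC\subseteq D_u\) and (4.5) applies. In both cases (2.1) provides nonzero \(v_i\in D_u\) with \(v_i\to0\) and \(f(v_i)/\|v_i\|\to0\).

Choose \(w\) with \(f(w)=\|w\|=1\), and put \(x_i=v_i-f(v_i)w\in X\). For large \(i\) the points \(y+x_i\) are admissible and different from \(y\), and \(\Delta_u(x_i)\le|f(v_i)|=o(\|x_i\|)\). \(\square\)

## 5. Further Results about Reference Points and Norms.

In computations only finitely many scalar problems are solved. We now measure the cost of a missing supremum when the reference points are fixed before any of these problems is solved. We use an additive version of the approximate Pareto sets of [7].

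**Definition 5.1.** A finite set \(P\subseteq Y\) is *\(\varepsilon\)-sufficient* if, for every compact \(S\subseteq B\) and every \(y_0\in S\), some problem \((P_p)\) with \(p\in P\) has a solution \(y\) with \(\Delta(y-y_0)\le\varepsilon\). Let \(N(\varepsilon)\) be the least size of such a set.

**Theorem 5.2.** Let \(2\le\dim Y=n<\infty\) and \(\operatorname{int}K\ne\emptyset\). For small \(\varepsilon\), up to positive factors depending only on \(K\) and the norm,
\[
N(\varepsilon)\asymp\begin{cases}\varepsilon^{1-n}&\text{if } B\text{ has a supremum},\\ \varepsilon^{-n}&\text{otherwise.}\end{cases}
\]
The lower bounds hold already for finite sets \(S\). The upper bounds hold whichever solution of each scalar problem is selected.

**Proof.** By (4.7), any \(\varepsilon/2\)-net of \(B\) is \(\varepsilon\)-sufficient. So \(N(\varepsilon)=O(\varepsilon^{-n})\) in all cases.

Suppose that \(B\) has no supremum. By (4.2) and (2.1), for each unit vector \(u\) there is \(v\in G_u\) with \(\|v\|\le1/2\) and \(\Delta(v)>0\). The same \(v\) serves for all nearby \(u\). By compactness we can choose such vectors \(v(u)\) with \(\Delta(v(u))\ge c\) for a constant \(c>0\).

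Let \(\varepsilon<c\), and suppose that some \(y_0\in\frac12B\) has \(\|p-y_0\|>\varepsilon/c\) for all \(p\in P\). Put
\[
y_p=y_0+\min\{1,\|p-y_0\|\}\ v\Bigl(\frac{p-y_0}{\|p-y_0\|}\Bigr),\qquad S=\{y_0\}\cup\{y_p:p\in P\}\subseteq B.
\]
By (2.1), \(y_p-y_0\in G_{p-y_0}\), so \(y_0\) solves none of the problems. Every other point of \(S\) satisfies \(\Delta(y_p-y_0)>\varepsilon\). Thus \(P\) is not \(\varepsilon\)-sufficient. The balls of radius \(\varepsilon/c\) around a sufficient set must therefore cover \(\frac12B\). Comparing volumes gives \(N(\varepsilon)\ge(c/(2\varepsilon))^n\).

Suppose now that \(e=\sup B\) exists, and fix any \(f\in\operatorname{int}K^+\) of norm one. For \(y_0\in B\), the ray \(y_0+\mathbb R_+e\) meets the hyperplane \(\{f=1\}\) at a point \(p_0=y_0+u\). These points form a bounded subset of the hyperplane, which has an \(\varepsilon/(2\kappa)\)-net \(P\) of size \(O(\varepsilon^{1-n})\). If \(\|p-p_0\|\le\varepsilon/(2\kappa)\) and \(y\) solves \((P_p)\), then
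\[
\Delta_u(y-y_0)=\Delta(y-p_0)-\Delta(y_0-p_0)\le\varepsilon/\kappa.
\]
Theorem 4.1 gives \(\Delta(y-y_0)\le\varepsilon\).

For the matching lower bound, note that (4.4) holds for this \(f\) too, with a suitable \(\alpha\). Hence \(\frac12B\cap\ker f\) contains at least a fixed multiple of \(\varepsilon^{1-n}\) points with \(\Delta(y-y')>\varepsilon\) for all distinct pairs. Given a finite \(P\), move these points slightly along \(e\), keeping the inequalities, so that for each \(p\in P\) the values \(\Delta(y-p)\) are distinct. This is possible because \(\Delta\) is strictly increasing along \(e\). Each scalar problem now has exactly one solution, and sufficiency requires every point to be a solution. \(\square\)

It remains to see how common the two cases are. A cone in an \(n\)-dimensional space is *simplicial* if it is generated by \(n\) linearly independent vectors.

**Theorem 5.3.** Let \(\dim Y=n<\infty\).

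a) If \(K\) is simplicial, the unit ball of every norm has a supremum.

b) If \(\operatorname{int}K\ne\emptyset\) and \(K\) is not simplicial, the unit ball of almost every Euclidean norm has no supremum. Here the norms are parametrized by positive definite matrices, with Lebesgue measure.

c) If \(n\ge3\), then for every norm there is a pointed polyhedral cone, with nonempty interior and \(n+1\) facets, for which \(B\) has no supremum.

**Proof.** (a) Proposition 3.4 imposes \(n\) independent linear equations on \(e\).

(b) The cone \(K^+\) has at least \(n+1\) extreme rays. Take generators \(g_i\) of \(n+1\) of them and a nontrivial relation \(\sum c_ig_i=0\). Let \(J\) be the matrix of the dual Euclidean norm. By Proposition 3.4, a supremum can exist only if
\[
\sum_i c_i\,(g_i^{\mathsf T}Jg_i)^{1/2}=0.
\]
The left side is analytic on the connected set of positive definite matrices. If it vanished identically, letting \(J\to\xi\xi^{\mathsf T}\) would give \(\sum c_i|g_i(\xi)|=0\) for all \(\xi\). This is impossible: the hyperplanes \(\ker g_i\) are distinct, and if \(c_i\ne0\) the sum is not differentiable at a point lying on \(\ker g_i\) alone. So the zero set has measure zero.

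(c) Choose independent functionals \(g_1,g_2\) with \(\|g_1+g_2\|<\|g_1\|+\|g_2\|\); it suffices to take \(g_2\) near \(-g_1\). Complete them to a basis \(g_1,g_2,w,g_5,\dots,g_{n+1}\), and put
\[
g_3=\tfrac12(g_1+g_2)+\delta w,\qquad g_4=\tfrac12(g_1+g_2)-\delta w.
\]
The cone generated by \(g_1,\dots,g_{n+1}\) is the product of a cone over a quadrilateral and an orthant, and each \(g_i\) is extreme in it. Let \(K\) be its dual cone. We have \(g_1+g_2=g_3+g_4\), while \(\|g_3\|+\|g_4\|<\|g_1\|+\|g_2\|\) for small \(\delta>0\). The equations of Proposition 3.4 are then inconsistent. \(\square\)

In arbitrary dimension, independence of the norm amounts to a form of order completeness.

**Theorem 5.4.** Let \(\operatorname{int}K\ne\emptyset\). The unit ball of every equivalent norm has a supremum if and only if every nonempty bounded subset of \(Y\) has a supremum.

**Proof.** Only necessity needs proof. Let \(\emptyset\ne A\subseteq\rho B\) and \(z\in U\). Every point of \(A'=A+(\rho+1)z\) is above \(z\), and \(z\) is above every point of \(B\cup(-A')\). Hence \(A'\) has the same upper bounds as the closed convex hull of \(B\cup A'\cup(-A')\). This hull is the unit ball of an equivalent norm. So \(A'\) has a supremum, and so has its translate \(A\). \(\square\)

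Thus the reference point can be moved in \(L^\infty[0,1]\) under every equivalent norm. In \(\mathcal C[0,1]\), the functions with values in \([0,1]\) that vanish on \([0,1/2]\) have no supremum. For a suitable equivalent norm on that space, Theorem 4.2 therefore gives a superefficient point that is a strict solution for no reference point but itself.
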